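# TWO-ELEMENT EXCHANGES IN THE INTERSECTION OF TWO COMPATIBLE GREEDY-POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two greedy-polyhedra (bisubmodular polyhedra) in $\mathbf R^T$ that are given by compatible integer-valued functions and have a nonnegative common vector. Karzanov proved that the largest sum of components of such a vector is the same as for the two associated polymatroids. He also showed that local changes turn any integral optimum for the polymatroids into a half-integral optimum with a rounding property, and that $O(|T|^2)$ iterations with suitable oracles suffice.

We give a short proof of all these assertions. It uses one exchange operation, applied first with step $1$ and then with step $1/2$. As a by-product, each local change needs to involve only two components instead of three.

## 1. Introduction

Let $T$ be a set of $n$ elements. By a *pair* we mean an ordered pair $\pi=(A,B)$ of disjoint subsets of $T$, and $\Pi$ denotes the set of pairs. A set $C\subseteq T$ is identified with $(C,\emptyset)$. For $z\in\mathbf R^T$ write $z(C):=\sum_{s\in C}z(s)$ and $z(\pi):=z(A)-z(B)$. The unit vector of $s\in T$ is $e_s$, and $\lceil z\rceil$ is $z$ rounded up componentwise. For $\pi=(A,B)$ and $\pi'=(A',B')$ put

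$$\begin{aligned}
\pi\wedge\pi'&:=(A\cap A',\ B\cap B'),\\
\pi\vee\pi'&:=((A\cup A')-(B\cup B'),\ (B\cup B')-(A\cup A')),\\
\pi-\pi'&:=(A-(A'\cup B'),\ B-(A'\cup B')).
\end{aligned}$$

A function $f$ on $\Pi$ is *submodular* (today usually called *bisubmodular*) if $f(\pi)+f(\pi')\ge f(\pi\wedge\pi')+f(\pi\vee\pi')$ for all $\pi,\pi'$. Its *greedy-polyhedron* and its *polymatroid* are

$$Q_f:=\{z\in\mathbf R^T: z(\pi)\le f(\pi)\text{ for all }\pi\in\Pi\},$$
$$P_f:=\{z\in\mathbf R^T_+: z(C)\le f(C)\text{ for all }C\subseteq T\}.$$

Throughout, $f$ and $f'$ are integer-valued submodular functions on $\Pi$. As in [Ka], they vanish at $\emptyset$ and are nonnegative on sets. We compare the problems

$$\text{maximize } z(T)\text{ over } Q_f\cap Q_{f'}\cap\mathbf R^T_+, \tag{1}$$
$$\text{maximize } z(T)\text{ over } P_f\cap P_{f'}. \tag{2}$$

Their values are denoted by $m$ and $M$, respectively. Since (2) is a relaxation of (1), we have $m\le M$. The only result we use without proof is Edmonds' polymatroid intersection theorem [Ed]: problem (2) has an integral optimal solution, and

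$$M=\min\{f(Z)+f'(Z'): Z\cup Z'=T\}. \tag{3}$$

Write $(A,B)\preceq(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$. A pair $\pi$ is *$f$-closed* if $f(\pi')>f(\pi)$ for every $\pi'\succ\pi$. This is equivalent to the definition by closures in [Ka].

**Definition** [Ka]**.** The functions $f,f'$ are *compatible* if

$$f(\pi)+f'(\pi')\ge f(\pi-\pi')+f'(\pi'-\pi) \tag{4}$$

whenever $\pi$ is $f$-closed, $\pi'$ is $f'$-closed, and at least one of them is a set.

The *deficit* of a vector $z$ is $\delta(z):=\max\{z(\pi)-f(\pi):\pi\in\Pi\}$. It is nonnegative and vanishes exactly on $Q_f$. The deficit $\delta'(z)$ is defined in the same way from $f'$. We prove the following.

**Statement 1.** *If $f,f'$ are compatible, then $m=M$. Hence $m=f(Z)+f'(Z')$ for some sets $Z,Z'$ with $Z\cup Z'=T$.*

**Statement 2.** *Let $f,f'$ be compatible, let $x_0$ be any integral optimal solution of (2), and put $d:=\delta(x_0)+\delta'(x_0)$. There are optimal solutions $x_1,\dots,x_d$ of (2) such that each $x_{i+1}-x_i$ has the form $\frac12(e_w-e_u)$ with $u\ne w$, and $r:=x_d$ belongs to $Q_f\cap Q_{f'}$. In particular, $r$ is a half-integral optimal solution of (1).*

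**Statement 3.** *The sequence in Statement 2 can be chosen, together with a partition $\{T_1,T_2\}$ of $T$, so that $r_1\in Q_f$ and $r_2\in Q_{f'}$. Here $r_i$ equals $\lceil r\rceil$ on $T_i$ and equals $r$ elsewhere.*

For the running time we assume the two oracles of [Ka], for both $f$ and $f'$. Given a rational vector $z\ge0$, distinct $s,t\in T$ and $\widetilde T\subseteq T$, they return

$$\begin{aligned}
&\text{(i)}\quad \max\{z(C)-f(C): s\in C\subseteq T-\{t\}\},\\
&\text{(ii)}\quad \max\{z(\pi)-f(\pi): \pi=(A,B),\ A\cup B\subseteq\widetilde T\}.
\end{aligned} \tag{5}$$

**Statement 4.** *Given $x_0$ as in Statement 2, such $r,T_1,T_2$ can be found in $O(n^2)$ iterations, with $O(n^3)$ calls of (5) in total.*

These are the main results of Karzanov [Ka], namely his Statements 2–4 and his iteration bound. Our Statement 2 is slightly stronger, since he also allows steps that change three components. He formulates Statement 3 for even-valued functions; that form follows by scaling (see Section 4).

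In [Ka], the equality $m=M$ is proved by uncrossing dual solutions, starting from the general half-integrality theorem for two greedy-polyhedra (see [SS] for the history of that theorem). The algorithm there has three kinds of iteration. It maintains a pairing of the fractional components, a system of tight sets and a chain of most violated pairs, and eight claims verify it. I know of no other proof for general compatible functions. Frank, Karzanov and Sebő [FKS] handle the multiflow application by a different route, using a vector that need not be feasible for (1).

The proof below needs neither the dual argument nor these structures. We keep two vectors $x\le y$, with $x\in P_f$ and $y\in Q_{f'}$, and move them towards each other. Fractions are postponed until no integral move is left. At that point the remaining half-moves cannot interfere with each other, and this gives the rounding property at once.

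Several ingredients come from earlier work, although all are proved here.

- Dominating a common vector of the polymatroids by vectors of the greedy-polyhedra is an idea of [FKS].
- Claim 1 is a one-sided form of the known min–max formula for the $\ell_1$-distance to a bisubmodular polyhedron [CG, Fu].
- Claim 2 is a standard kind of exchange property; compare [AF, BC].
- The computations in Claims 3 and 4 are adapted from Claims 5 and 3 of [Ka], respectively.
- Claim 6 is in the spirit of the "no shortcut" argument from matroid intersection.

Section 2 treats a single submodular function. Section 3 gives the algorithm and proves Statements 1–4. Section 4 records the form used for multiflows.

## 2. Tight pairs

Everything in this section applies to $f'$ as well as to $f$. Put $\Delta_z(\pi):=z(\pi)-f(\pi)$. Since $z(\pi)+z(\pi')=z(\pi\wedge\pi')+z(\pi\vee\pi')$, we have

$$\Delta_z(\pi)+\Delta_z(\pi')\le\Delta_z(\pi\wedge\pi')+\Delta_z(\pi\vee\pi'). \tag{6}$$

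Hence the maximizers of $\Delta_z$ among all pairs are closed under $\wedge$, and so are its maximizers among sets. Call $\pi$ *tight* for $z$ if $\Delta_z(\pi)=0$. In particular, the tight pairs of a vector in $Q_f$ are closed under $\wedge$, and the tight sets of a vector in $P_f$ are closed under intersection. We say that $(A,B)$ *avoids* $v$ if $v\notin A\cup B$.

**Claim 1.** *For every integral $x\in P_f$ there is an integral $y\in Q_f$ with $y\ge x$ and $y(T)-x(T)=\delta(x)$.*

*Proof.* We use induction on $\delta:=\delta(x)$. If $\delta=0$, take $y=x$. Otherwise let $\mu=(A,B)$ be the meet of all maximizers of $\Delta_x$. As $x\in P_f$, there is an element $v\in B$. Let $\gamma$ be the maximum of $\Delta_x$ over the pairs avoiding $v$, so that $0\le\gamma<\delta$. Put

$$x':=x+(\delta-\gamma)e_v .$$

It suffices to show that $x'\in P_f$ and $\delta(x')=\gamma$.

The maximum of $\Delta_{x'}$ is $\gamma$ over the pairs avoiding $v$, and also over the pairs with $v$ in the second set. If $\pi$ has $v$ in the first set, then $\pi\wedge\mu$ and $\pi\vee\mu$ avoid $v$, and (6) gives

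$$\Delta_{x'}(\pi)=\Delta_x(\pi)+\Delta_x(\mu)-\gamma\le\Delta_x(\pi\wedge\mu)\le\gamma .$$

If this $\pi$ is a set, then so is $\pi\wedge\mu$, whence $\Delta_{x'}(\pi)\le0$. Sets not containing $v$ are unaffected. ∎

**Claim 2.** *Let $\varepsilon\in\{1,\frac12\}$, and let $x\in P_f$ and $y\in Q_f$ lie in $\varepsilon\mathbf Z^T$.*

*(i) Suppose that $w$ lies in a set tight for $x$, and let $S$ be the smallest such set. If $u\in S$ and $x(u)>0$, then $x+\varepsilon(e_w-e_u)\in P_f$.*

*(ii) Suppose that $v$ lies in the second set of a pair tight for $y$, and let $\mu=(A,B)$ be the meet of all such pairs. If $u\in A$, then $y':=y-\varepsilon(e_v+e_u)\in Q_f$.*

*Proof.* A constraint that is not tight has slack at least $\varepsilon$. This gives (i), because no tight set contains $w$ without $u$.

For (ii), let $\pi=(C,D)$, and suppose first that $u\notin D$. Then $y'(\pi)$ exceeds $y(\pi)$ only if $v\in D$ and $u\notin C$. In that case the increase is $\varepsilon$, and $\pi$ is not tight for $y$, by the choice of $\mu$. So $\Delta_{y'}(\pi)\le0$.

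If $u\in D$, then $\pi\wedge\mu$ and $\pi\vee\mu$ avoid $u$, so the first case applies to them. Since $\Delta_{y'}(\mu)=0$, inequality (6) gives $\Delta_{y'}(\pi)\le0$. ∎

**Claim 3.** *Let $a,b\in P_f$, let the set $Z$ be tight for both, and let $z$ agree with $a$ on $Z$ and with $b$ on $T-Z$. Then $z\in P_f$. If $b\in Q_f$, then also $z\in Q_f$.*

*Proof.* Let $\pi=(A,B)$. Apply (6) to $\pi$ and $Z$, and then to $\pi\vee Z$ and $Z$. As $z(Z)=b(Z)=f(Z)$, we obtain

$$\Delta_z(\pi)\le\Delta_a(A\cap Z)+\Delta_a(Z-B)+\Delta_b(A\cup Z,\,B-Z).$$

The first two terms are nonpositive. So is the third if $B=\emptyset$ or $b\in Q_f$. ∎

## 3. Algorithm

From now on $f$ and $f'$ are compatible.

INPUT: an integral optimal solution $x_0$ of (2).

OUTPUT: $r,T_1,T_2$ as in Statements 2 and 3.

For the analysis, fix $Z,Z'$ attaining the minimum in (3). Every optimal solution $x$ of (2) satisfies $M=x(T)\le x(Z)+x(Z')\le f(Z)+f'(Z')=M$. Therefore

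$$x(Z)=f(Z),\qquad x(Z')=f'(Z'),\qquad x(Z\cap Z')=0. \tag{7}$$

We describe a *pass* that removes the deficit $\delta'$. In it, tightness refers to $f$ for the vector $x$ and to $f'$ for the vector $y$.

By Claim 1, take an integral $y_0\in Q_{f'}$ with $y_0\ge x_0$ and $y_0(T)-x_0(T)=\delta'(x_0)$. Fix a pair $\tau=(A^*,B^*)$ with $x_0(\tau)-f'(\tau)=\delta'(x_0)$. Call $(x,y)$ a *state* if

(A1) $x\in P_f$, $\ y\in Q_{f'}$, $\ x\le y$ and $x(T)=M$;

(A2) $\tau$ is tight for $y$, and $V:=\{v: x(v)<y(v)\}$ is contained in $B^*$.

Then $(x_0,y_0)$ is a state, because equality must hold throughout

$$f'(\tau)\ge y_0(\tau)\ge x_0(\tau)-(y_0-x_0)(T)=f'(\tau).$$

In any state, (A1) shows that $x\in P_{f'}$. So $x$ is optimal for (2) and satisfies (7). From $y(Z')\le f'(Z')=x(Z')$ we get $V\subseteq T-Z'\subseteq Z$. Thus for $v,w\in V$ we may define:

- $S_w\subseteq Z$, the smallest set that is tight for $x$ and contains $w$;
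- $\pi_v=(A_v,B_v)$, the meet of the pairs that are tight for $y$ and have $v$ in the second set;
- $U(v,w):=\{u\in A_v\cap S_w: x(u)>0\}$.

By (A2), $A_v\subseteq A^*$. In particular, $A_v$ is disjoint from $V$.

Let $\varepsilon\in\{1,\frac12\}$ and $x,y\in\varepsilon\mathbf Z^T$. The *$\varepsilon$-move* $(v,w,u)$ is available when $y-x\ge\varepsilon(e_v+e_w)$ and $u\in U(v,w)$; the case $v=w$ is allowed. It sets

$$x:=x+\varepsilon(e_w-e_u),\qquad y:=y-\varepsilon(e_v+e_u), \tag{8}$$

and so decreases $y-x$ by $\varepsilon(e_v+e_w)$. The pass starts from $(x_0,y_0)$ and has two stages.

*Stage 1.* Make $1$-moves as long as one is available.

*Stage 2.* For each $v$ remaining in $V$, in turn, make one $\frac12$-move $(v,v,u_v)$.

Let $p$ be the final vector $x$. A second pass, again starting from $x_0$ but with $f$ and $f'$ interchanged, produces a vector $q$. The output is

$$r:=p+q-x_0,\qquad T_1:=\{s: q(s)\notin\mathbf Z\},\qquad T_2:=T-T_1 .$$

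### Correctness of the algorithm

Compatibility is used only in the next claim.

**Claim 4.** *In any state, $U(v,v)\neq\emptyset$ for each $v\in V$.*

*Proof.* Take a $\preceq$-maximal pair $\pi=(A,B)\succeq\pi_v$ with $f'(\pi)\le f'(\pi_v)$. It is $f'$-closed. Since $y\ge 0$,

$$f'(\pi)\ge y(\pi)\ge y(\pi_v)=f'(\pi_v)\ge f'(\pi).$$

So $\pi$ is tight for $y$, and $y$ vanishes on $A-A_v$ and on $B_v-B$. In particular $v\in B$, as $y(v)>0$. In the same way there is an $f$-closed set $S\supseteq S_v$, tight for $x$, such that $x$ vanishes on $S-S_v$. By (4) and (A1),

$$x(S)+y(\pi)=f(S)+f'(\pi)\ge x(S-(A\cup B))+y(A-S)-y(B-S).$$

Rearranging gives

$$(x+y)(S\cap A)\ge(y-x)(S\cap B)\ge y(v)-x(v)>0 .$$

As $x\le y$, some $u\in S\cap A$ has $y(u)>0$. Then $u\in A_v$, so $u\notin V$ and $x(u)=y(u)>0$. Hence $u\in S_v$, and $u\in U(v,v)$. ∎

**Claim 5.** *A move leads to a state and does not change $x$ on $Z'$.*

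*Proof.* Condition (A1) follows from Claim 2 and $y-x\ge\varepsilon(e_v+e_w)$. Since $u\in A^*$ and $v\in B^*$, the value $y(\tau)$ is unchanged. The set $V$ does not grow, so (A2) holds too. Finally, $w\in V\subseteq T-Z'$, and $u\notin Z'$ by (7), because $u\in Z$ and $x(u)>0$. ∎

Each $\varepsilon$-move lowers $(y-x)(T)$ by $2\varepsilon$, so Stage 1 terminates. Stage 2 can be carried out by Claim 4. Moves never increase $x$ on $A^*$, so the minimality of $S_v$ and $\pi_v$ implies:

(9) *if a sequence of moves keeps $v$ in $V$ and keeps the original $S_v$ and $\pi_v$ tight, then $U(v,v)$ gains no new element.*

**Claim 6.** *The pass ends with $x=y=p$, and both $p$ and $\lceil p\rceil$ belong to $Q_{f'}$.*

*Proof.* Let $(\bar x,\bar y)$ be the integral state at the end of Stage 1. In this proof $V$, $S_v$, $\pi_v$ and $U$ refer to that state. No $1$-move is available in it. By Claim 4, this forces $\bar y-\bar x=\sum_{v\in V}e_v$, so Stage 2 ends with $x=y=p\in Q_{f'}$. It also forces $U(v,w)=U(w,v)=\emptyset$ for distinct $v,w\in V$, whence

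$$U(v,v)\cap(S_w\cup A_w)=\emptyset\qquad(v\ne w). \tag{10}$$

We show by induction along Stage 2 that $S_w$ and $\pi_w$ stay tight until the turn of $w$. At the turn of $v$, the induction hypothesis and (9) give $u_v\in U(v,v)$. Let $w$ be a later element. The move lowers $x$ only at $u_v$, which is outside $S_w$ by (10). It changes $y$ only by lowering it at $v$ and $u_v$, both outside $A_w$. So neither $x(S_w)$ nor $y(\pi_w)$ decreases, and both constraints stay tight.

Thus $u_v\in U(v,v)$ for all $v\in V$. These elements lie outside $V$, and by (10) they are distinct. Hence no unit vector is repeated in

$$p=\bar y-\tfrac12\sum_{v\in V}(e_v+e_{u_v}),$$

and $\lceil p\rceil=\bar y\in Q_{f'}$. ∎

**Proof of Statements 1–3.** Split the change of $x$ in each $1$-move into two equal steps. The midpoint is optimal for (2) by convexity. Each step $\frac12(e_w-e_u)$ now accounts for one unit of $(y_0-x_0)(T)=\delta'(x_0)$. So the first pass leads from $x_0$ to $p$ in exactly $\delta'(x_0)$ steps, through optimal solutions of (2) that agree with $x_0$ on $Z'$.

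Symmetrically, the second pass gives optimal solutions $x_0=q_0,q_1,\dots,q_{\delta(x_0)}=q$ of (2) that agree with $x_0$ on $Z$, with $q,\lceil q\rceil\in Q_f$. Continue the first sequence by the vectors $p+q_j-x_0$ for $j=1,\dots,\delta(x_0)$. The whole sequence has $d$ steps of the required form and ends at $r$.

If $a$ agrees with $x_0$ on $Z'$ and $b$ agrees with $x_0$ on $Z$, then $a+b-x_0$ equals $a$ on $Z$ and $b$ on $Z'$. Recall that $Z\cup Z'=T$ and that $x_0$ is integral. By (7), Claim 3 for $f$ and $Z$ gives

$$p+q_j-x_0\in P_f,\qquad r\in Q_f,\qquad p+\lceil q\rceil-x_0\in Q_f .$$

Claim 3 for $f'$ and $Z'$ gives

$$p+q_j-x_0\in P_{f'},\qquad r\in Q_{f'},\qquad \lceil p\rceil+q-x_0\in Q_{f'} .$$

All vectors of the sequence have sum $M$. This proves Statement 2, and Statement 1 follows from $m\le M=r(T)\le m$ and (3). The fractional components of $p$ and $q$ lie in the disjoint sets $T-Z'$ and $T-Z$. So the last vectors in the two displays are $r_1$ and $r_2$, which proves Statement 3. ∎

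**Proof of Statement 4.** It suffices to consider one pass. The algorithm does not need $Z$, $Z'$ or $\tau$.

I. *The number of iterations.* After a step in the proof of Claim 1, $\mu$ is still a maximizer and some maximizer avoids $v$. So the second set of the meet of all maximizers shrinks strictly, and $y_0$ is reached in at most $n$ steps.

Begin Stage 1 by treating the elements $v\in V$ one at a time. While $y(v)-x(v)\ge2$, choose $u\in U(v,v)$ and repeat the $1$-move $(v,v,u)$ as long as it is available. Count such a run as one iteration. These moves keep $S_v$ and $\pi_v$ tight. By (9), each run therefore either ends the treatment of $v$ or shrinks $U(v,v)$ strictly. So there are at most $n^2$ runs. After them $(y-x)(T)\le n$, and at most $n$ moves remain in the two stages together.

II. *The oracle calls.* In the proof of Claim 1, we have $v\in B$ if and only if $\delta(x+e_v)<\delta(x)$. Here "if" is seen by evaluating at $\mu$, and "only if" follows from $\delta(x')<\delta(x)$ and the convexity of $\delta$. The number $\gamma$ is given by (5)(ii). So each step takes $O(n)$ calls.

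Consider a state with $x,y\in\varepsilon\mathbf Z^T$. An element $u\ne w$ belongs to $S_w$ exactly when (5)(i) is negative for $z=x$, $s=w$, $t=u$. An element $u\neq v$ with $x(u)>0$ belongs to $A_v$ exactly when $\delta'(y-\varepsilon(e_v+e_u))=0$. Indeed, Claim 2 applies if $u\in A_v$, and otherwise the constraint of $\pi_v$ is violated. Hence one set $U(v,v)$ takes $O(n)$ calls, and all the sets $U(v,w)$ together take $O(n^2)$.

By these tests and convexity, the length of a run is $\lfloor\lambda^*\rfloor$, where $\lambda^*$ is the largest $\lambda$ satisfying

$$2\lambda\le y(v)-x(v),\qquad x+\lambda(e_v-e_u)\in P_f,\qquad y-\lambda(e_v+e_u)\in Q_{f'} .$$

One call of (5)(i) gives the largest value $\lambda_0$ satisfying the first two conditions. For $0\le\lambda\le\lambda_0$ the vector $y-\lambda(e_v+e_u)$ is nonnegative, and (5)(ii) evaluates its deficit

$$h(\lambda)=\max\{0,\ \lambda-c_1,\ 2\lambda-c_2\}.$$

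Here $c_i$ is the least slack at $y$ among the constraints whose left side grows at rate $i$. Put $\lambda_1:=\lambda_0-h(\lambda_0)/2=\min\{\lambda_0,(\lambda_0+c_1)/2,c_2/2\}$. Then

$$\lambda_1-h(\lambda_1)=\min\{\lambda_0,\ c_1,\ c_2/2\}=\lambda^* .$$

So each of the at most $n^2$ runs takes $O(n)$ calls, and each of the other $O(n)$ iterations takes $O(n^2)$. ∎

## 4. The form used for multicommodity flows

Let $f,f'$ be compatible and even-valued. Apply Statements 2 and 3 to $f/2$ and $f'/2$, and double the resulting vectors. We obtain an integral optimal solution $r$ of (1) and a partition $\{T_1,T_2\}$ with the following property. Adding $1$ to the odd components of $r$ in $T_1$ gives a vector of $Q_f$, and adding $1$ to its odd components in $T_2$ gives a vector of $Q_{f'}$.

This is Statement 4 of [Ka]. Karzanov combines it with the multiflow locking theorem to derive the integrality theorem of [KL] for anticlique-bipartite commodity graphs and inner eulerian capacities. That application is unchanged and is not reproved here.
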